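# Rounding the SONET Ring Loading Relaxation within 16/13 of the Largest Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the SONET Ring Loading Problem with its continuous relaxation. We prove that every split routing can be turned into an unsplit one while increasing the load of each edge by at most $\frac{16}{13}W$, where $W$ is the largest weight of a demand. The best previous bound was $\frac54W$. For every $\varepsilon>0$, a routing within $(\frac{16}{13}+\varepsilon)W$ of the continuous optimum can be found in time polynomial in the size of the instance and in $1/\varepsilon$.

**Keywords:** Communications. Programming, integer: rounding, integrality gap. Unsplittable flows.

## 1 Introduction

In a bidirectional SONET ring each demand travels entirely clockwise or entirely counter-clockwise, and the most loaded link determines the capacity to be installed. Choosing the directions so as to minimize this load is the Ring Loading Problem, which Cosares and Saniee [1] introduced and proved NP-hard. Dell'Amico, Labbé and Maffioli [3] showed that the value $L$ of its continuous relaxation equals a cut bound. They also proved that the integer optimum $z^*$ is at most $2L$, and based an exact algorithm on $L$. Faster algorithms for the relaxation [9] and an approximation scheme [5] have since appeared, but the worst-case distance between $z^*$ and $L$ is still unknown.

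Let $W$ be the largest weight of a demand. Schrijver, Seymour and Winkler [6] proved $z^*\le L+\frac32W$. The constant was lowered to $\frac{19}{14}$ by Skutella [7], to $\frac{13}{10}$ by Däubel [2] and recently to $\frac54$ by Unda [8]. Lower bounds of $\frac{11}{10}$ and $1.119$ appear in [7] and [4], and [8] reports computer certificates for $\frac98$. Here we obtain the upper bound $\frac{16}{13}<1.231$.

The proof in [8] stops at $\frac54$ because of demands of weight about $W/2$. We attach a circle to each such demand. In a counterexample, greedy rounding defines maps between these circles which are discontinuous, but still have an orientation. Orientations multiply under composition, and a complete tour of the demands reverses the orientation. We show that each map between consecutive circles preserves it, which is a contradiction.

Section 2 formulates the problem and states the result. Section 3 deals with greedy walks, Section 4 constructs the circles, and Section 5 completes the proof. The algorithm is given in Section 6.

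## 2 Formulation and rounding theorem

Consider a ring with $n$ nodes and edge set $E$, and $m$ demands. Demand $k$ has a weight $w_k>0$ and two paths $\Pi_k^+,\Pi_k^-$ between its two end nodes. As in [3], each edge $e$ may carry a fixed traffic $t_e\ge0$. If a fraction $x_k$ of demand $k$ uses $\Pi_k^+$, the load of $e$ is

$$\operatorname{load}_e(x)=t_e+\sum_{k:e\in\Pi_k^+}w_kx_k+\sum_{k:e\in\Pi_k^-}w_k(1-x_k).$$

Problem P minimizes the maximum load over $x\in\{0,1\}^m$, and its value is $z^*$. The relaxation C(P) allows $x\in[0,1]^m$. By Theorem 3.1 of [3], its value is

$$L=\max\Big\{\max_e t_e,\ \frac12\max_{e\ne f}\Big(t_e+t_f+\sum_{k\in C_{e,f}}w_k\Big)\Big\},$$

where $C_{e,f}$ is the set of demands separated by the edges $e$ and $f$.

**Theorem 2.1** *For every $x\in[0,1]^m$ there is $x'\in\{0,1\}^m$ with $\operatorname{load}_e(x')\le \operatorname{load}_e(x)+\frac{16}{13}W$ for all $e\in E$. In particular,*

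$$L\le z^*\le L+\tfrac{16}{13}W.$$

We scale the weights so that $W=26$. The reduction of [6] then leaves the following statement.

**Theorem 2.2** *Let $u_i,v_i\ge0$ and $u_i+v_i\le26$ for $i=1,\dots,r$. There are $s_i\in\{v_i,-u_i\}$ such that*

$$\Big|\sum_{i=1}^{k}s_i-\sum_{i=k+1}^{r}s_i\Big|\le32,\qquad k=0,\dots,r.\tag{1}$$

We recall the reduction. If two split demands have edge-disjoint paths, move equal amounts of traffic onto these paths until one demand is unsplit. No load increases. When this is no longer possible, the $r\le n/2$ split demands cross pairwise. They can be numbered so that their ends appear around the ring in the order $1,\dots,r,1,\dots,r$. Let $u_i$ be the traffic on the clockwise path from the first end of demand $i$, and $v_i$ its remaining traffic. Rounding changes the traffic on that path by some $s_i\in\{v_i,-u_i\}$. Up to sign, each load changes by one of the expressions in (1).

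Sections 3 to 5 prove Theorem 2.2. Throughout them we fix a counterexample with $r$ minimum.

## 3 Greedy walks

The tools of this section are adapted from earlier work. Greedy walks, their splicing and the classification of demands by size come from Skutella [7]. Lemmas 3.2 to 3.4 are versions of Unda's non-crossing arguments [8]. We prove them in the form needed later.

Extend the data to all integers by $(u_{i+r},v_{i+r})=(v_i,u_i)$ and $s_{i+r}=-s_i$. Condition (1) says that every sum of $r$ consecutive $s_i$ has absolute value at most 32, so the numbering may be shifted. We may also *reflect* the instance, exchanging all $u_i$ with $v_i$ and changing all signs.

Put $d_i=u_i+v_i$. Clearly $r\ge2$, and

$$d_i+d_{i+1}>26\quad\text{for all } i.\tag{2}$$

Otherwise merge the two pairs into $(u_i+u_{i+1},v_i+v_{i+1})$. A solution of the smaller instance solves the original one, since the omitted partial sum lies between its two neighbours.

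Let $J=[-13,13]$. A *walk* $P$ has a position $P(t)\in J$ at each time $t$ of an integer interval. At *step* $i$, between times $i-1$ and $i$, it moves *up* by $v_i$ or *down* by $u_i$. A *route* may in addition jump, at any time, to another point of $J$. Its *cost* is the total length of its jumps.

**Lemma 3.1** *No route of cost at most 6 leads from a point $-q$ at time $k-r$ to $q$ at time $k$.*

**Proof.** Let $p$ be a position of such a route. The sum of the earlier moves minus the sum of the later ones differs from $(p+q)-(q-p)=2p$ by at most 6. Its moves would therefore satisfy (1). $\square$

Step $i$ is *small* if $d_i\le12$, *medium* if $12<d_i<14$, and *large* if $d_i\ge14$. Both moves are possible from the interval $[u_i-13,13-v_i]$. For a medium step, let $\sigma_i$ be the point of this interval closest to 0. For the other steps, let $\sigma_i=(u_i-v_i)/2$.

A move is *greedy* if it goes up from a point $\le\sigma_i$ or down from a point $\ge\sigma_i$. A walk or route is greedy if all its moves are. At a step which is not medium,

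$$\text{greedy up moves end at points }\le d_i/2,\quad\text{and greedy down moves at points }\ge-d_i/2.\tag{3}$$

At such a step, a move is *backward greedy* if it goes down from a point $\le d_i/2$ or up from a point $\ge-d_i/2$. Every point of $J$ is reached by a backward greedy move: down if the point is at most $(v_i-u_i)/2$, and up otherwise.

We repeatedly use the following fact, to which we refer as *connectedness*. There are finitely many sequences of moves, and each defines a greedy walk for a closed interval of starting points. Suppose that, over an interval of starting points, a quantity depends only on the start and is constant for each sequence of moves. Then it is constant. The same holds for pairs of walks over a convex set of pairs of starts.

**Lemma 3.2** *Let $0\le g\le6$. If two greedy walks start less than $26-g$ apart and are always more than $g$ apart, then they are always less than $26-g$ apart.*

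**Proof.** Equal moves preserve the difference. If $P$ moves up and $Q$ down, then by induction $Q-P\in(g,26-g)$ before the step. The step subtracts $d_i\in[0,26]$. $\square$

**Lemma 3.3** *Suppose that none of the steps $i+1,\dots,j$ is medium, and let $K(\cdot)$ count the up moves at the large ones. Let $P$ be a greedy walk and $Q$ a walk on $[i,j]$, always more than 6 apart. Assume that either*

*(a) $Q$ is greedy and $|P(i)-Q(i)|<20$; or*

*(b) $Q$ is backward greedy at every step $t$ with $d_t<20$.*

*Then*

$$\tfrac12\operatorname{sgn}(P(j)-Q(j))-K(P)=\tfrac12\operatorname{sgn}(P(i)-Q(i))-K(Q).\tag{4}$$

**Proof.** A small step cannot change the sign of $P-Q$, nor can equal moves. By reflection, it suffices to consider a large step of size $d$ at which $P$ moves up and $Q$ down. Let $\Delta$ be the value of $P-Q$ before it. We show that $\Delta\le6$ and $\Delta+d\ge-6$. The sign then changes from negative to positive, as (4) requires.

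Under (a), greediness and Lemma 3.2 give $-20<\Delta\le0$. Under (b) with $d\ge20$, use $\Delta+d\le26$ and $\Delta\ge-26$. Under (b) with $d<20$, we have $\Delta+d\le13+d/2$ by (3), and $\Delta\ge-13-d/2$ because the move of $Q$ is backward greedy. Since $d\ge14$, the two inequalities follow in each case. $\square$

**Lemma 3.4** *Some step is medium.*

**Proof.** Suppose not. For $x\in J$, take a greedy walk $P$ on $[0,r]$ starting at $x$ and a backward greedy walk $Q$ ending at $-x$. By Lemma 3.1 they stay more than 6 apart, so (4) holds. Its right side does not involve $P$, and its left side involves $Q$ only through $x$. The common value $\phi(x)$ thus depends only on $x$. It is constant by connectedness.

If no step is large, then $\phi(13)=\frac12$ and $\phi(-13)=-\frac12$. Otherwise shift the numbering so that step $r$ is large. For $x=\pm d_r/2$, choose walks $Q$ which coincide until they reach $\sigma_r$ at time $r-1$, and then move down and up, respectively. The right side of (4) gives $\phi(d_r/2)\ge\phi(-d_r/2)+1$. In both cases $\phi$ is not constant. $\square$

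## 4 The circle of a medium step

Fix a medium step $k$, and omit its index. Let $c=(v-u)/2$, so that $|c|<7$. Let $I=[a,a+14]$ be the subinterval of $J$ whose centre is closest to $c$.

Suppose that $u\ge v$. Then $\sigma=\max\{0,u-13\}$ and $a=\max\{c-7,-13\}$. From $12<d<14$ we obtain

$$v-13,\ \sigma-u\in[a,a+1],\qquad 13-u,\ \sigma+v\in[a+12,a+14].\tag{5}$$

Hence every greedy move at this step ends in $I$. We call $B=(a+13,a+14]$ the *tail* and $I\setminus B$ the *core*. For $u<v$ we take the mirror image. When $u=v$ either side may serve, and we choose so that always $B_{k+r}=-B_k$. In every case,

$$I\setminus B\subseteq[c-7,c+7],\qquad \sigma\ge\min\{0,13-v\}>-1.\tag{6}$$

We regard $I$ as a circle of length 14, and write $\|x\|$ for the distance from $x$ to $14\mathbb Z$. For $x\in I$, let $\bar x$ be the nearest point of the core on the real line, and let $h(x)=|x-\bar x|\le1$. Put

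$$\lambda(x,x')=\|\bar x-\bar x'\|-h(x)-h(x').$$

### 4.1 Separation of walks

We first extend Lemma 3.1 to distances on the circle.

**Lemma 4.1** *Let $k$ be medium and $q,y\in I_k$. If a greedy route of cost $\gamma$ leads from $-q$ at time $k-r$ to $y$ at time $k$, then*

$$\gamma+\max\{1,\|y-\bar q\|\}+h(q)>6.$$

**Proof.** Suppose not. Deleting the jumps after the last move does not increase the left side, so assume there are none. Put $g=\|y-\bar q\|$. By Lemma 3.1, it suffices to construct a route from $-q$ to $\bar q$ of cost at most $\gamma+\max\{1,g\}$.

If $g=|y-\bar q|$, one more jump does it. Otherwise, by reflection, $\bar q-y=14-g$.

*Case (i): the last move is down.* Let it start at $p\ge\sigma_k$, and put $p'=\bar q-v_k$. Then $p'-p=14-g-d_k>-g$. Moreover $p'\le7-d_k/2<1$ and $p'\le13-v_k$, so $p'\le p+1$ by (6). Thus $p'\in J$ and $|p'-p|\le\max\{1,g\}$. We jump from $p$ to $p'$ and move up.

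*Case (ii): the last move is up.* Put $\omega=\max\{0,\bar q+u_k-13\}$. By (6), $\omega\le d_k/2-6$. Using the moves $s_t$ of the route, define

$$C(k-1)=\bar q+u_k-\omega\le13,\qquad C(t-1)=C(t)-s_t.$$

Let $p_t$ be the position reached by move $t$, with $p_{k-r}=-q$. Let $\gamma_t$ be the cost of the subsequent jumps. For $k-r\le t<k$, there is $\theta_t$ with $|\theta_t|\le\gamma_t$ such that

$$C(t)-p_t=14-g+d_k-\omega+\theta_t\ge26+\omega-g-\gamma_t\ge20.\tag{7}$$

In particular $C(t)\ge7$.

If $C(t)\le13$ throughout, every sum of consecutive moves before step $k$ has absolute value at most 6. The moves then satisfy (1), because $6+6+14\le32$. So there is a last step $j<k$ with $C(j-1)>13$. At this step the route moves down, from $p=p_j+u_j\ge\sigma_j$.

Suppose that $j$ is not medium. Put $p'=C(j)-v_j=C(j-1)-d_j$, which lies in $J$, and put $R=26-C(j)+p_j$. By (3) and (7),

$$13-d_j/2\le R\le g+\gamma_j-\omega.$$

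Hence $|p-p'|=|R-(26-d_j)|\le R$. We jump from $p$ to $p'$, move up, follow $C$, move down at step $k$, and jump by $\omega$. The total cost is at most $\gamma-\gamma_j+R+\omega\le\gamma+g$.

Suppose that $j$ is medium. For $j\le t<k$, the points $C'(t)=C(t)+\omega-d_k$ lie in $(-7,1)$. They form a walk which reaches $\bar q$ by an up move at step $k$. Put $p'=C'(j)-v_j$. By (7),

$$p'-p=14-g-d_j+\theta_j>-g-\gamma_j.$$

As in Case (i), $p'\le p+1$ and $p'\in J$. We jump from $p$ to $p'$, move up and follow $C'$. The total cost is at most $\gamma-\gamma_j+\max\{1,g+\gamma_j\}\le\gamma+\max\{1,g\}$. $\square$

In particular, a greedy walk $P$ starting at $x\in I_i$, with $i$ medium, ends a full period almost opposite to $-\bar x$:

$$\|P(i+r)+\bar x-7\|<1+h(x).\tag{8}$$

For medium steps $i\le j\le i+r$, let $\mathcal W_{ij}$ be the set of greedy walks on $[i,j]$ which start in $I_i$.

**Lemma 4.2** *For $P,Q\in\mathcal W_{ij}$ we have $\|P(j)-Q(j)\|>\lambda(P(i),Q(i))-2$.*

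**Proof.** This is clear for $j=i$. Let $j>i$, and suppose that $g=\|P(j)-Q(j)\|\le\lambda(P(i),Q(i))-2$. Then $g\le5$. We claim that a greedy route of cost at most $g$ leads from the start of one walk to the end of the other.

If the walks come within $g$ of each other, one jump suffices. Otherwise we may assume $Q(j)-P(j)=14-g$, and Lemma 3.2 gives

$$g<|P(j-1)-Q(j-1)|<26-g.$$

Omit the index $j$ from $u,v,d,\sigma$. If $P$ moves down and $Q$ up at step $j$, then $0\le P(j-1)-Q(j-1)=d-14+g<g$. If $P$ moves up and $Q$ down, their previous distance is $14-g+d>26-g$. So they make the same move, and by reflection we may take it to be down.

Write $P(j-1)=\sigma+\alpha$, where $\alpha\ge0$, and put

$$\beta=Q(j)-\sigma-v=\alpha+14-d-g.$$

We have $Q(j)\le13-u$, and $\sigma\ge\min\{0,13-d\}\ge6-d/2$. Hence $\beta\le7-d/2$. From $P(j-1)$ we jump to $\sigma$, move up, and jump to $Q(j)$. This costs

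$$\alpha+|\beta|=g-(14-d)+\beta+|\beta|\le g,$$

which proves the claim.

Let the route start at $x$ and join the walk which starts at $x'$. Continue greedily to a point $y$ at time $i+r$. By (8) applied to $x'$,

$$\|y+\bar x\|<8+h(x')-\|\bar x-\bar x'\|.$$

The right side is at least 1. Lemma 4.1 with $q=-x$ now gives $g+8-\lambda(x,x')>6$, a contradiction. $\square$

### 4.2 Orientation

We next imitate the definition of the degree of a continuous map between circles. A *lifting* of $\mathcal W_{ij}$ assigns to each walk a real number $P^*\equiv P(j)\pmod{14}$, so that

- $P^*-P(j)$ depends only on the sequence of moves of $P$;
- $|P^*-Q^*|<6$ whenever $P(i)=Q(i)$.

**Lemma 4.3** *A lifting exists and is unique up to an additive constant. There is a sign $\chi_{ij}\in\{1,-1\}$ with the following property. If $P(i)<Q(i)$, and $\lambda=\lambda(P(i),Q(i))$ satisfies*

$$\lambda\ge2,\qquad\lambda+\|P(j)-Q(j)\|\ge6,\tag{9}$$

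*then $0<\chi_{ij}(Q^*-P^*)<14$. In particular, if $P(i)<Q(i)$ and $\lambda\ge4$, then*

$$\lambda-2<\chi_{ij}(Q^*-P^*)<16-\lambda.\tag{10}$$

**Proof.** After a reflection, use coordinates in which $I_i=[0,14]$ and $B_i=(13,14]$. For $x<x'$ with $x$ in the core,

$$\lambda(x,x')=\min\{x'-x-2h(x'),\ 14-(x'-x)\}.\tag{11}$$

*Existence.* Every $x$ has a *partner* $z$ with $\lambda(x,z)\ge6$: take $x+7$ for $x\le6$, take 13 for $6<x<7$, and take $\bar x-7$ otherwise. By Lemma 4.2, all walks from $x$ end at circular distance more than 4 from the end of a fixed walk from $z$. Their ends therefore lie in an open arc of length 6. Going through the closed intervals of the move sequences from left to right, we can choose the values so that those with a common start lie in one copy of that arc. The difference of two liftings is constant by connectedness.

*Pairs with $\lambda\ge5$.* For these, $\|Q^*-P^*\|>3$. Replacing one walk by another with the same start changes $Q^*-P^*$ by less than 6, so it preserves $\kappa=\lfloor(Q^*-P^*)/14\rfloor$. The pairs $x<x'$ concerned form the convex set $5+2h(x')\le x'-x\le9$. Hence $\kappa$ is constant by connectedness.

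Put $\mu=14\kappa+7$. For each integer $\nu$, give every walk a copy with start $P(i)+14\nu$ and value $P^*+2\mu\nu$. The function $\lambda$ is evaluated at the original starts. For any two copies with $\lambda\ge5$, where $Q$ starts after $P$ by less than 14, we then have

$$|Q^*-P^*-\mu|<9-\lambda.\tag{12}$$

*Pairs satisfying (9) with $\lambda<5$.* Let $x<x'$ be the starts, so that $x$ is in the core. Put $h=h(x')$ and write $\bar x'=x+7\pm\tau$ with $\tau\ge0$. Then $\tau+h=7-\lambda\in(2,5]$. Using the same sign, we look for points

$$y=x+7\pm\tau_1,\qquad z=x\pm\tau_2$$

outside the gaps $(13,14)+14\mathbb Z$, such that

$$0\le\tau_1\le\tau_2\le\tau,\qquad\tau_1\le2,\qquad\tau_2-\tau_1\le2,\qquad\tau-\tau_2\le2-h.$$

As $\tau_1$ and $\tau_2$ range over $[0,5]$, at most one of $y$ and $z$ can meet a gap. If $z$ cannot, take $\tau_2=\min\{\tau,3\}$. This leaves a closed interval of length at least 1 for $\tau_1$. If $y$ cannot, choose $\tau_2$ in $[\tau-2+h,\min\{\tau,4\}]$, which has length at least 1, and take $\tau_1=\tau_2/2$. In both cases the gaps can be avoided.

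The pairs $(x,y)$, $(z,y)$ and $(z,x')$ all have $\lambda\ge5$, and their three values of $\lambda$ add up to $14+\lambda(x,x')$. Let $Y$ and $Z$ be copies of walks starting at $y$ and $z$. Apply (12) to the three terms of

$$Q^*-P^*=(Q^*-Z^*)-(Y^*-Z^*)+(Y^*-P^*).$$

This gives $|Q^*-P^*-\mu|<13-\lambda$. By (9) we have $\|Q^*-P^*\|\ge6-\lambda$, so in fact $|Q^*-P^*-\mu|<7$.

*The sign.* For walks starting at $0$, $4.5$ and $9$, all three differences lie in $(14\kappa,14\kappa+14)$. One is the sum of the other two, so $\kappa\in\{0,-1\}$. Take $\chi_{ij}=2\kappa+1$. Finally, Lemma 4.2 shows that $\lambda\ge4$ implies (9), and it supplies the margins in (10). $\square$

**Lemma 4.4** *For medium steps $i\le j\le k\le i+r$ we have $\chi_{ik}=\chi_{ij}\chi_{jk}$. Moreover, $\chi_{i,i+r}=-1$.*

**Proof.** Split $P\in\mathcal W_{ik}$ into $P_1\in\mathcal W_{ij}$ and $P_2\in\mathcal W_{jk}$. Write $P_1^*=P(j)+14\nu_P$, and define

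$$P^\circ=P_2^*+14\chi_{jk}\nu_P.$$

Then $P^\circ-P(k)$ is a multiple of 14 which depends only on the moves.

Let $P(i)<Q(i)$ and $\lambda(P(i),Q(i))\ge6$. By Lemma 4.2, the circular distance of the walks exceeds 4 at both times $j$ and $k$. At most one of $P(j),Q(j)$ is in the tail, so $\lambda(P(j),Q(j))>2$. Thus $P_2$ and $Q_2$ satisfy (9).

Suppose that $\chi_{ij}=1$. Then either $P(j)<Q(j)$ and $\nu_Q=\nu_P$, or $P(j)>Q(j)$ and $\nu_Q=\nu_P+1$. In both cases Lemma 4.3 gives $0<\chi_{jk}(Q^\circ-P^\circ)<14$. If $\chi_{ij}=-1$, the same holds with $P$ and $Q$ exchanged. Consequently

$$4<\chi_{ij}\chi_{jk}(Q^\circ-P^\circ)<10.$$

By comparison with a walk from a partner, two walks with the same start have values less than 6 apart. So $P^\circ$ is a lifting, and its sign is $\chi_{ij}\chi_{jk}$.

For $k=i+r$, let $P^\circ$ be the number congruent to $P(k)$ which lies within 2 of $7-\bar x$, where $x=P(i)$. By (8), this is a lifting. For two core starts $x$ and $x+7$, the second value is the smaller. Hence $\chi_{i,i+r}=-1$. $\square$

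## 5 Consecutive medium steps

Let $j<k$ be consecutive medium steps, and put $i=k-r\le j$. We omit the index $k$ from $u,v,d,\sigma,I,B$. By reflection, assume that $u\ge v$ and that $B$ is at the top of $I=[a,a+14]$. For $q\in I$, a *$q$-walk* is a greedy walk on $[i,k]$ starting at $-q$.

Our aim is to exclude $\chi_{ij}=1$. We first find a long arc of the circle $I$ on which the lifting at time $j$ agrees, up to a constant, with the actual positions.

**Lemma 5.1** *Suppose that $\chi_{ij}=1$. There is a set $\Gamma\subseteq I$ of one of the following forms:*

*(A) a closed interval of length 8 in the core;*

*(B) the interval $[a+14-\alpha,a+14]$ followed by $[a,a+\beta]$, where $\alpha\ge2$, $\beta\ge1$ and $\alpha+\beta=8$;*

*with the following property. If $q,q'\in\Gamma$, $P$ is a $q$-walk and $P'$ is a $q'$-walk, then*

$$|P(j)-P'(j)|<12,\tag{13}$$

$$P'(j)<P(j)\quad\text{if $q$ precedes $q'$ in $\Gamma$ and }\lambda(q,q')\ge4.\tag{14}$$

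**Proof.** Use coordinates on $I$ with $a=0$, and lift the restrictions of the walks to $[i,j]$. Copy $\nu$ of a $q$-walk $P$ has *label* $q+14\nu$, *value* $P^*-14\nu$ and *sheet* $(P^*-14\nu-P(j))/14$. By (10), for copies whose labels satisfy $0<q'-q<14$ and $\lambda(q,q')\ge4$,

$$2<\operatorname{value}(P)-\operatorname{value}(P')<12.\tag{15}$$

Call $q\in I$ *bad* if copies 0 of two $q$-walks have different sheets. Call 14 bad also if copy 0 of a 14-walk and copy 1 of a 0-walk have different sheets. There are finitely many bad points, since two greedy walks with the same start can separate only at a point $\sigma_t$.

At a bad point, a number congruent to $\min I_j$ modulo 14 lies weakly between the two values concerned. By (15), any two bad points therefore have $\lambda<4$. For the point 14, this uses the fact that $\lambda(q,14)\ge4$ implies $\lambda(q,0)\ge4$. In particular, the bad core points are pairwise at circular distance less than 4, so they lie in an arc of length less than 4.

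*Case (i): no point of $B$ is bad.* Some open arc of length more than 10 has no bad point. If it contains a core interval of length 8, we take that interval. Otherwise it contains $[13,14]$, and extends at most 9 below and at most 8 above the point $14\equiv0$. It then extends more than 2 below and more than 1 above this point, so it contains a set of form (B).

*Case (ii): a point of $B$ is bad.* By (11), the bad core points lie in $[0,4)\cup(8,13]$. If one of these two intervals has none, then $[0,8]$ or $[4,12]$ has no bad point. If both have some, the arc containing them passes through $14\equiv0$. The complementary arc then lies in the core and has length more than 10. In each situation we obtain a set of form (A).

By connectedness the sheet is constant on $\Gamma$, where copy 1 is used on the second interval of (B). Differences of values are thus differences of positions at time $j$. So (15) gives (14), and it gives (13) when $\lambda(q,q')\ge4$.

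Let $\lambda(q,q')<4$. Associate with each label $x$ the interval $[x-2h(x),x]$. When positive, $\lambda$ is the circular distance between these intervals. The labels $q$ and $q'$ are at most 8 apart, so the convex hull of their intervals has length less than 6. Its length is less than 4 if both are core points. Hence there is a core point at circular distance at least 4 from this hull. Comparing both walks with a walk for that point, by (15), gives $|P(j)-P'(j)|<10$. $\square$

**Lemma 5.2** *We have $\chi_{ij}=-1$.*

**Proof.** Suppose that $\chi_{ij}=1$, and take $\Gamma$ from Lemma 5.1. Let $K$ count the up moves at large steps among $j+1,\dots,k-1$. Say that $p\in J$ *feeds* $q\in\Gamma$ if $p+v=q$ or $p-u=q$. For such a pair and a $q$-walk $P$, put

$$\Phi(q,p)=\tfrac12\operatorname{sgn}(P(k-1)-p)-K(P).$$

By Lemma 3.1, $P$ stays more than 6 away from every walk $Q$ on $[j,k-1]$ which ends at $p$. If $Q$ satisfies Lemma 3.3(b), then

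$$\Phi(q,p)=\tfrac12\operatorname{sgn}(P(j)-Q(j))-K(Q).\tag{16}$$

By (13), two walks for points of $\Gamma$ which are both more than 6 away from $Q(j)$ lie on the same side of it. In particular, $\Phi$ does not depend on the choice of $P$. We obtain three rules.

- **(R1)** $\Phi$ is constant when $q$ and $p$ are translated together, with $q$ in one interval of $\Gamma$ and $p\in J$. This follows by connectedness.
- **(R2)** If $p$ feeds both $q$ and $q'$, then $\Phi(q,p)=\Phi(q',p)$. Use the same $Q$ in (16).
- **(R3)** Suppose that $j<k-1$ and $d_{k-1}\ge20$. If step $k-1$ leads from one point down to $p$ and up to $p'$, which feed $q$ and $q'$, then $\Phi(q',p')=\Phi(q,p)-1$. Use two walks $Q$ which coincide until time $k-2$.

We now choose an end $q_0$ of $\Gamma$. In form (A), (5) shows that some end lies in $[v-13,13-u]$, and we choose such an end. In form (B) both ends lie in that interval, and $\Gamma$ contains the four points listed in (5). Since $d_{k-1}>12$ by (2), we have $v_{k-1}\ge\beta$ or $u_{k-1}\ge\alpha$. We choose the first end of $\Gamma$ if $v_{k-1}\ge\beta$, and the last end otherwise.

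We give the argument for the first end. It does not refer to the side on which $B$ lies, so its mirror image covers the last end.

Let $P_0$ be a $q_0$-walk, and put $p_0=P_0(k-1)$ and $q_1=P_0(k)$. As $q_0$ is in the core, (8) gives $\|q_1-q_0\|>6$. So $q_1\in\Gamma$, its distance from $q_0$ along $\Gamma$ is strictly between 6 and 8, and $\lambda(q_0,q_1)>4$.

A $q_1$-walk is below $P_0$ at time $j$, by (14). It stays more than 6 away from $P_0$, by Lemma 3.1. Both walks are in $I_j$ at time $j$, so Lemma 3.3(a) gives

$$\Phi(q_1,p_0)=-\tfrac12-K(P_0).\tag{17}$$

On the other hand, for every $p$ which feeds $q_0$,

$$\Phi(q_0,p)\ge-\tfrac12-K(P_0),\quad\text{with strict inequality if }p\le p_0.\tag{18}$$

*Case (i): $q_0$ and $q_1$ lie in the same interval of $\Gamma$.* The point $p=p_0-(q_1-q_0)$ lies in $J$, because $q_0\in[v-13,13-u]$. By (R1), $\Phi(q_0,p)=\Phi(q_1,p_0)$. This contradicts (17) and (18).

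In the remaining cases $\Gamma$ has form (B), and $q_1\in[a,a+\beta)$.

*Case (ii): $P_0$ moves down at step $k$.* By (R1) and (R2),

$$\Phi(q_1,p_0)=\Phi(\sigma-u,\sigma)=\Phi(\sigma+v,\sigma)=\Phi(q_0,q_0-v).$$

Since $q_0-v\le\sigma\le p_0$, we again contradict (17) and (18).

*Case (iii): $P_0$ moves up at step $k$.* Write $p_0=-13+\rho$ and $q_0+u=13-\xi$. Then $0\le\rho<\beta$ and $\xi\ge0$. From $6<q_0-q_1=26-d-\rho-\xi$ we get

$$\rho+\xi<8.$$

By (R1) and (17), $\Phi(v-13,-13)<0$. If $j=k-1$, this value would be $\frac12$. Hence $j<k-1$, and step $k-1$ is large by (2). Write $u',v'$ for its data, and put $\eta=26-d_{k-1}\le12$. Since $v'\ge\beta>\rho$, the walk $P_0$ moves down at this step. By (3), $\eta\le2\rho$.

We claim that

$$\eta\le\min\{6,\rho+\xi\}.\tag{19}$$

If $\eta\le\xi$, then $3\eta\le2\rho+2\xi<16$, and (19) follows. If $\eta>\xi$, the point $13-\xi-v'$ lies in $J$, and an up move followed by a down move takes it to $q_0$. By Lemma 3.1, its distance from $P_0(k-2)=-13+\rho+u'$ exceeds 6. That is, $|\rho+\xi-\eta|>6$. Since $\rho+\xi-\eta\ge-\eta/2\ge-6$, we get $\eta<\rho+\xi-6<2$. This proves (19).

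Write $\eta=\rho'+\xi'$ with $0\le\rho'\le\rho$ and $0\le\xi'\le\xi$. Step $k-1$ leads from $-13+\rho'+u'$ down to $-13+\rho'$ and up to $13-\xi'$. The first point feeds a point of $[v-13,q_1]$, and the second feeds a point of $[q_0,13-u]$. By (19), $d_{k-1}\ge20$. Rules (R1), (R3) and (R1) now give

$$\Phi(q_0,13-\xi)=\Phi(q_1,p_0)-1=-\tfrac32-K(P_0),$$

which contradicts (18). $\square$

**Proof of Theorem 2.2.** By Lemma 3.4, the counterexample has medium steps. For any two consecutive ones $j<k$, Lemmas 4.4 and 5.2 give

$$-1=\chi_{k-r,k}=\chi_{k-r,j}\,\chi_{jk}=-\chi_{jk}.$$

So $\chi_{jk}=1$. Multiplying over one period gives $\chi_{k-r,k}=1$, contrary to Lemma 4.4. Hence no counterexample exists. This proves Theorem 2.2, and with it Theorem 2.1. $\square$

## 6 A rounding algorithm

The proof above is by contradiction. A routing can nevertheless be found by scaling the data and using dynamic programming over partial sums, which [7] employs for integer data.

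**Algorithm ROUND** (input: an instance and $0<\varepsilon\le1$)

1. Solve C(P) with algorithm CSONET of [3].
2. Apply the reduction of Section 2, obtaining $u_i,v_i$ for $i=1,\dots,r$. If $r=0$, stop.
3. Round each $u_i$ and $v_i$ down to a multiple of $\theta=\varepsilon W/r$.
4. For each multiple $S$ of $\theta$ with $|S|\le\frac{16}{13}W$, search for rounded moves whose partial sums satisfy $S_0=0$, $S_r=S$ and $|2S_k-S|\le\frac{16}{13}W$ for all $k$.
5. Route the split demands according to the first sequence found.

**Theorem 6.1** *Algorithm ROUND returns a solution of P of value at most $L+(\frac{16}{13}+\varepsilon)W$, using $O(mn^2+n^3/\varepsilon^2)$ arithmetic operations.*

**Proof.** Step 4 succeeds by Theorem 2.2, applied to the rounded data. Restoring the original data changes each expression in (1) by at most $r\theta=\varepsilon W$.

Step 1 takes $O(mn^2)$ operations [3]. Step 2 takes $O(mn)$, by comparing each demand with the current list of at most $n/2$ pairwise crossing split demands. In Step 4 there are $O(r/\varepsilon)$ values of $S$. Each requires a search in a graph with $O(r)$ layers, $O(r/\varepsilon)$ nodes per layer and at most two arcs leaving each node. $\square$

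## 7 Some final remarks

Theorem 2.1 compares the two routings edge by edge, so it also applies to rings with unequal link capacities. If the demands admit a split routing within the capacities, they admit an unsplit routing which exceeds no capacity by more than $\frac{16}{13}W$. It likewise bounds the gap of the continuous relaxation at every node of the branch-and-bound algorithm of [3], with $W$ taken over the demands not yet fixed.

We do not claim that $\frac{16}{13}$ is best possible. The gap to the reported lower bound of $\frac98$ remains open. We have also not removed the term $\varepsilon W$ from the guarantee of the polynomial algorithm.
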